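\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\mat}[1]{\mathbf{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Quasi-Polynomial Exemplar Selection in a Union of Disjoint or Margin-Separated Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
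\begin{abstract}
Exemplar selection picks a few points of an unlabeled dataset whose labels determine all the others. For $n$ independent subspaces of dimension at most $d$, it is known that $nd$ exemplars suffice however the data is distributed. This paper shows that in two models without independence the required number is quasi-polynomial, and finds its exponent as $n,d\to\infty$ with $\ln n=d^{o(1)}$ and $\ln d=n^{o(1)}$. In the first model the subspaces may intersect, but each unit-norm point has projection at most a fixed $\mu\in(0,1)$ onto the subspaces of the other classes. Here $n^{(1+o(1))\ln d/\ln(1/\mu^2)}$ exemplars are necessary for every method, and a polynomial-time spectral algorithm attains this number under adversarial noise up to $\sqrt{1-\mu^2}/(3\sqrt d)$. In the second model the data is noiseless and the subspaces are pairwise disjoint, with arbitrary angles. Here the optimal number is $n^{(1+o(1))\log_2 d}$, and $\exp(O(\ln^3 nd))$ exemplars can be found in quasi-polynomial time. The same technique exactly clusters noiseless data in quasi-polynomial time if each class has quasi-polynomially many points in general position, none lying in another class's subspace, and any two subspaces together span a constant factor more dimensions than the smaller one. No result needs a random model or balanced classes.
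\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{L}{abels} are usually the most expensive part of a dataset. One way to reduce the expense is to choose a small set of exemplars without supervision, annotate only those, and infer the remaining labels. The difficulty is that a class, or one direction of variation within a class, may be carried by very few points. A random sample misses such points, so they have to be recognized from the geometry of the data.

When each class lies in a low-dimensional subspace, the geometry can be enough. You, Li, Robinson and Vidal \cite{You20} proved that their farthest first search (FFS) selects a basis of every class, after which all points are classified correctly. For $n$ subspaces of dimension at most $d$ this takes at most $nd$ exemplars, whatever the sizes of the classes and the positions of the points within them.

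That theorem assumes \emph{independent} subspaces, whose dimensions add up to the dimension of their sum. Independence must fail once many classes share one feature space. Guarantees for dependent subspaces typically assume that the points are well spread in each subspace or that the subspaces are random, and rare or degenerate classes need not satisfy either condition. \emph{In this paper, we ask how many exemplars are needed when the subspaces are dependent and the data within them is arbitrary.}

\subsection{Paper contributions}

Let $k^*$ be the least number of exemplars, chosen before any label is seen, that suffices to classify every point (see Definition~\ref{def:budget}). We bound $k^*$ independently of the number $N$ of points and of the ambient dimension $D$. Statements containing $o(1)$ refer to the regime
\begin{equation}\label{eq:regime}
n,d\to\infty,\qquad \ln n=d^{o(1)},\qquad \ln d=n^{o(1)},
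\end{equation}
which includes all polynomially related $n$ and $d$. Our contributions are the following.

\begin{itemize}
\item We allow the subspaces to intersect, and assume that each unit-norm point has projection at most a fixed $\mu\in(0,1)$ onto the subspace of every other class. We prove that
\[
k^*=n^{(1+o(1))\ln d/\ln(1/\mu^2)}
\]
for adversarial noise up to $\sqrt{1-\mu^2}/(3\sqrt d)$. The lower bound holds for every method, even without noise. The upper bound is attained in time polynomial in the input size. The noise tolerance is optimal up to a factor $O(\sqrt{\ln n\ln d})$.

\item For noiseless data in pairwise disjoint subspaces, with no condition on the angles, we prove that
\[
k^*=n^{(1+o(1))\log_2d}.
\]
The matching upper bound uses exhaustive search. A second algorithm takes time linear in $N$ and quasi-polynomial in $nd$, but selects the larger number $\exp(O(\ln^3 nd))$ of exemplars.

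\item We show that noiseless subspace clustering can be solved exactly in quasi-polynomial time, even for equidimensional subspaces that share any fixed fraction (below one) of their dimensions. We require that each class have quasi-polynomially many points in general position, and that no point lie in the subspace of another class.
\end{itemize}

Our selection rule differs from FFS: it repeatedly finds two points that must have the same label and merges them. The results are theoretical, and the bounds are too large for immediate practical use.

\subsection{Related work}

\myparagraph{Exemplar selection}
The guarantees for selecting representatives of every subspace in \cite{Elhamifar12,You20} concern independent subspaces. Volumetric spanners \cite{Bhaskara23} and sparse convex hulls \cite{Blum} represent arbitrary data, but the representations may mix classes. Coresets for projective clustering \cite{Tukan} need no separation assumption, and their size bounds are exponential in the number of subspaces.

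\myparagraph{Clustering dependent subspaces}
Deterministic analyses of sparse subspace clustering compare the separation between subspaces with a singular value or inradius of each class \cite{Elhamifar13,Soltanolkotabi,WangXu}. Other analyses draw the points at random \cite{Soltanolkotabi,Heckel}. Generalized PCA \cite{Vidal} avoids such conditions by using polynomials of degree $n$, at a cost exponential in $\min(n,d)$. Tensor powers of low degree suffice for randomly perturbed inputs \cite{Bhaskara19,Chandra}. Hardt and Moitra \cite{Hardt} recover a subspace that contains more than a $d/D$ fraction of the points, under a general position assumption. List-decodable methods \cite{Bakshi,Raghavendra} handle smaller fractions under distributional conditions on the inliers. We know of no earlier bound on $k^*$, in either of our models, that is subexponential in $\min(n,d)$.

\myparagraph{Techniques}
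Our affinity is the transition matrix of the ``pretty good measurement'' of quantum information \cite{Hausladen}. Lemma~\ref{lem:test} is a two-outcome form of its known near-optimality \cite{Barnum}, and its use on tensor powers follows \cite{Harrow}. Recursive spectral cutting comes from \cite{Kannan}. Since we must recompute the affinity after each cut, we replace the usual count of cut edges by a nuclear norm potential. For disjoint subspaces we combine the Forster transform \cite{Forster,Diakonikolas} with reweighting by squared inner products, an idea familiar from sum-of-squares rounding \cite{Barak}.

\section{Merging based Unsupervised Exemplar Selection}

In Section~\ref{sec:model} we state the two data models and reduce exemplar selection to finding one pair of points from a common class. Sections~\ref{sec:affinity} and~\ref{sec:search} develop an algorithm that finds such a pair under a margin condition.

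\subsection{Data models and the exemplar budget}\label{sec:model}

Let $\cX=\{\x_1,\dots,\x_N\}\subseteq\RR^D$ consist of unit vectors with unknown labels $\ell(\x)\in\{1,\dots,n\}$. Each label $a$ has an unknown subspace $\cS_a$ of dimension at most $d$, with orthogonal projector $\mat P_a$. We take $n,d\ge2$ and allow empty classes. For $C\subseteq\cX$ we write $\rk C=\dim\spann C$, and we call $C$ \emph{pure} if all its points have the same label.

\begin{assumption}[Margin $\mu$, noise $\epsilon$]\label{as:margin}
Every $\x\in\cX$ satisfies $\dist(\x,\cS_{\ell(\x)})\le\epsilon$, and $\|\mat P_a\x\|_2\le\mu$ for all $a\ne\ell(\x)$. Here $0<\mu<1$, and we put $\gamma=\sqrt{1-\mu^2}$.
\end{assumption}

\begin{assumption}[Disjoint subspaces]\label{as:disjoint}
Every $\x\in\cX$ lies in $\cS_{\ell(\x)}$, and $\cS_a\cap\cS_b=\{0\}$ for $a\ne b$.
\end{assumption}

Assumption~\ref{as:margin} keeps each point at distance at least $\gamma$ from the wrong subspaces, but the subspaces themselves may intersect. Both assumptions are inherited by subsets of $\cX$.

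\begin{definition}[Exemplar budget]\label{def:budget}
A method with budget $k$ is a possibly randomized procedure that reads $\cX$ and the model parameters, selects at most $k$ points, then receives their labels and outputs a labeling of $\cX$. For a given assumption, $k^*$ is the least $k$ for which some method outputs $\ell$ with probability at least $2/3$ on every labeled dataset satisfying the assumption.
\end{definition}

A \emph{pair search of size $K$} is a procedure that, given any $K$ points of $\cX$ without labels, returns two of them that have the same label. Algorithm~\ref{alg:merge} turns it into a selection method.

\begin{algorithm}[h]
\caption{Exemplar selection by merging}\label{alg:merge}
\begin{algorithmic}[1]
\REQUIRE Data $\cX$ and a pair search of size $K$.
\STATE Set $\cX_0\gets\emptyset$.
\FOR{$j=1,\dots,N$}
\STATE Add $\x_j$ to $\cX_0$, with group $\{\x_j\}$.
\IF{$|\cX_0|=K$}
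\STATE Run the pair search on $\cX_0$ to obtain $\x,\y$.
\STATE Add the group of $\y$ to that of $\x$; delete $\y$ from $\cX_0$.
\ENDIF
\ENDFOR
\ENSURE The exemplars $\cX_0$ and their groups.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:merge}
Algorithm~\ref{alg:merge} partitions $\cX$ into fewer than $K$ pure groups, with one exemplar in each. Hence $k^*<K$.
\end{lemma}
\begin{proof}
Two pure groups are merged only if their exemplars have the same label, and $|\cX_0|<K$ after each iteration. Giving each point the label of its exemplar recovers $\ell$.
\end{proof}

\subsection{A square-root affinity}\label{sec:affinity}

Fix an integer $m\ge2$ and let $\phi(\x)=\x^{\otimes m}$. For $C\subseteq\cX$, let $\mat\Phi_C$ have columns $\phi(\x)$, $\x\in C$. Its Gram matrix has entries $\langle\x,\y\rangle^m$, so the tensors never need to be formed.

\begin{definition}[Square-root affinity]
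Let $\mat R=(\mat\Phi_C^\top\mat\Phi_C)^{1/2}$. The affinity matrix $\mat W_C$ has entries $\mat R_{\x\y}^2$. For $A,B\subseteq C$ we write $W_C(A,B)$ for the sum of its entries over $A\times B$. The potential of $C$ is the nuclear norm $\Psi(C)=\|\mat\Phi_C\|_*=\tr\mat R$.
\end{definition}

Since $\mat R^2$ has unit diagonal, $\mat W_C$ is symmetric and doubly stochastic. The next lemma says that if some projector distinguishes two parts of $C$, then their affinity is small. The algorithm does not need to know the projector.

\begin{lemma}\label{lem:test}
For every partition $C=A\sqcup B$ and every orthogonal projector $\mat Q$ on $(\RR^D)^{\otimes m}$,
\begin{equation}\label{eq:test}
W_C(A,B)\le\sum_{\x\in A}\|(\mat I-\mat Q)\phi(\x)\|_2^2+\sum_{\x\in B}\|\mat Q\phi(\x)\|_2^2 .
\end{equation}
\end{lemma}
\begin{proof}
Call the right side $e$. Take the polar decomposition $\mat\Phi_C=\mat U\mat R$ and put $\mat T=\mat U^\top(2\mat Q-\mat I)\mat U$, a symmetric matrix of operator norm at most one. Let $\mat J$ be diagonal, with entries $1$ on $A$ and $-1$ on $B$. Then
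\begin{align*}
\tr(\mat{JRJR})&=|C|-4W_C(A,B),\\
\tr(\mat{JRTR})&=\tr\big(\mat J\mat\Phi_C^\top(2\mat Q-\mat I)\mat\Phi_C\big)=|C|-2e,\\
\tr(\mat{TRTR})&\le\|\mat{TR}\|_F^2\le|C|.
\end{align*}
Therefore $0\le\|\mat R^{1/2}(\mat J-\mat T)\mat R^{1/2}\|_F^2\le4e-4W_C(A,B)$.
\end{proof}

A cut of small affinity also increases the potential only slightly.

\begin{lemma}\label{lem:potential}
If $C=A\sqcup B$ and $s=\min(|A|,|B|)$, then
\[
\Psi(A)+\Psi(B)\le\Psi(C)+2\sqrt{s\,W_C(A,B)}.
\]
\end{lemma}
\begin{proof}
The columns of $\mat R$ indexed by $A$ have the same Gram matrix as $\mat\Phi_A$. The block $\mat R_{AA}$ is positive semidefinite, so the triangle inequality gives $\Psi(A)\le\tr\mat R_{AA}+\|\mat R_{BA}\|_*$. The block $\mat R_{BA}$ has rank at most $s$ and squared Frobenius norm $W_C(A,B)$. Hence $\|\mat R_{BA}\|_*\le\sqrt{s\,W_C(A,B)}$. Add the corresponding bound for $B$.
\end{proof}

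\subsection{A spectral pair search algorithm}\label{sec:search}

Define
\begin{equation}\label{eq:param}
K=16n\binom{d+m-1}{m},\quad g=\frac1{32\log_2^4K},\quad \epsilon_0=\frac{\gamma}{3\sqrt d}.
\end{equation}
Let $\lambda_2$ be the second largest eigenvalue of $\mat W_C$. We use both halves of the discrete Cheeger inequality \cite{Sinclair,Kannan}. First, every partition $C=A\sqcup B$ satisfies
\begin{equation}\label{eq:easy}
W_C(A,B)\ge(1-\lambda_2)|A||B|/|C|.
\end{equation}
Second, sorting the entries of a second eigenvector and choosing the best threshold gives nonempty parts with
\begin{equation}\label{eq:sweep}
W_C(A,B)\le\sqrt{2(1-\lambda_2)}\,\min(|A|,|B|).
\end{equation}
Algorithm~\ref{alg:pair} cuts until it reaches a set with spectral gap at least $g$. It then returns the two points of that set with the lowest ridge leverage scores.

\begin{algorithm}[h]
\caption{Spectral pair search}\label{alg:pair}
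\begin{algorithmic}[1]
\REQUIRE A set $Y$ of $K$ points and parameters $m,g,\epsilon_0$.
\STATE Start from the partition $\{Y\}$.
\STATE\label{st:pick} Pick a part $C$ with $|C|\ge2$. Compute $\mat W_C$ and $\lambda_2$.
\STATE If $1-\lambda_2<g$, replace $C$ by two parts satisfying \eqref{eq:sweep} and return to step~\ref{st:pick}.
\STATE\label{st:score} Put $\mat M=\sum_{\x\in C}\x\x^\top$ and $\nu=\epsilon_0^2|C|$. For $\x\in C$, compute $h(\x)=\x^\top(\mat M+\nu\mat I)^{-1}\x$.
\ENSURE The two points of $C$ with the smallest values of $h$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

We prove upper bounds for the two models in Sections~\ref{sec:margin} and~\ref{sec:disjoint}, and lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:noise} considers larger noise.

\subsection{Exemplars from subspaces with a margin}\label{sec:margin}

In this subsection we count real arithmetic operations, charging $O(K^3)$ for a symmetric eigendecomposition of order $K$.

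\begin{theorem}\label{thm:margin}
Suppose that Assumption~\ref{as:margin} holds and, with the notation of \eqref{eq:param},
\begin{equation}\label{eq:cond}
2nm\mu^{2m-2}\le g,\qquad \epsilon\le\min\{\epsilon_0,\sqrt g/m\}.
\end{equation}
Then Algorithm~\ref{alg:pair} is a pair search of size $K$. With it, Algorithm~\ref{alg:merge} partitions $\cX$ into fewer than $K$ pure groups in time $O(N(\bar K^4+\bar K^2D))$, where $\bar K=\min(K,N)$.
\end{theorem}

For any $n$, $d$ and $\mu$, the first condition in \eqref{eq:cond} holds once $m$ is large enough.

\begin{proof}
\emph{Step 1: the algorithm reaches step~\ref{st:score}.}
Write $\phi(\x)=(\mat P_{\ell(\x)}\x)^{\otimes m}+\boldsymbol r_{\x}$. The two terms are orthogonal, so $\|\boldsymbol r_{\x}\|_2^2\le1-(1-\epsilon^2)^m\le m\epsilon^2$. The first terms lie in the $m$-th symmetric powers of the $\cS_a$. They therefore form a matrix of rank at most $K/16$ and Frobenius norm at most $\sqrt K$. By \eqref{eq:cond},
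\[
\Psi(Y)\le K/4+K\sqrt m\,\epsilon<K/2.
\]
By \eqref{eq:sweep} and Lemma~\ref{lem:potential}, a cut whose smaller side has $s$ points raises the sum of the potentials of the parts by at most $2(2g)^{1/4}s=s/\log_2K$.

The same cut lowers $\sum_C|C|\log_2|C|$ by at least $2s$, because the binary entropy of $p\le1/2$ is at least $2p$. So the values of $s$ over all cuts add up to at most $\frac12K\log_2K$, and the total potential always stays below $K$. A partition into singletons has total potential $K$. Thus step~\ref{st:pick} always finds a part, and step~\ref{st:score} is reached after fewer than $K$ cuts.

\emph{Step 2: the final set $C$ is almost pure.}
Let $A$ be the largest class in $C$, so that $|A|\ge|C|/n$, and let $B=C\setminus A$. Let $\mat P$ project onto the subspace of this class, and define the orthogonal projector
\[
\mat Q=\mat P^{\otimes m}+\sum_{j=1}^m\mat P^{\otimes(j-1)}\otimes(\mat I-\mat P)\otimes\mat P^{\otimes(m-j)}.
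\]
If $q=\|\mat P\x\|_2^2$, then $\|\mat Q\phi(\x)\|_2^2=q^m+m(1-q)q^{m-1}$. This is the probability of at most one failure in $m$ independent trials with success probability $q$. It is at least $1-m^2\epsilon^4/2$ on $A$, and at most $m\mu^{2m-2}\le g/(2n)$ on $B$. Combining \eqref{eq:easy} with Lemma~\ref{lem:test} gives
\[
g\frac{|A||B|}{|C|}\le\frac{m^2\epsilon^4}2|A|+\frac g{2n}|B|
\le\frac{m^2\epsilon^4}2|A|+\frac g2\frac{|A||B|}{|C|}.
\]
It follows that
\begin{equation}\label{eq:almost}
|B|\le(m^2\epsilon^4/g)\,|C|\le\epsilon^2|C|.
\end{equation}

\emph{Step 3: both returned points lie in $A$.}
We may assume $B\ne\emptyset$. For $\y\in B$, let $\f$ be the unit vector along $(\mat I-\mat P)\y$. Then $\langle\f,\y\rangle\ge\gamma$, while $|\langle\f,\x\rangle|\le\epsilon$ on $A$. By \eqref{eq:almost},
\[
\f^\top(\mat M+\nu\mat I)\f\le\epsilon^2|A|+|B|+\nu\le3\nu .
\]
The Cauchy--Schwarz inequality now yields
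\[
h(\y)\ge\gamma^2/(3\nu)=3d/|C|\qquad(\y\in B).
\]
Next let $\mat M_A=\sum_{\x\in A}\x\x^\top\preceq\mat M$. Its eigenvalues after the largest $d$ sum to at most $\epsilon^2|A|\le\nu$. Hence
\[
\sum_{\x\in A}h(\x)\le\tr\big(\mat M_A(\mat M_A+\nu\mat I)^{-1}\big)\le d+1\le2d.
\]
So at most $\frac23|C|$ points of $A$ have $h\ge3d/|C|$. On the other hand, $|A|-1\ge|C|-2|B|\ge\frac79|C|$ by \eqref{eq:almost} and $\epsilon\le1/3$. At least two points of $A$ therefore score below every point of $B$.

Finally, one search takes $O(K^2D)$ operations for the Gram matrices and $O(K)$ eigendecompositions. The scores $h$ can be computed from the Gram matrix of $C$. There are at most $N$ searches, and none if $N<K$.
\end{proof}

\subsection{Exemplars from disjoint subspaces}\label{sec:disjoint}

We begin with a bound that ignores running time.

\begin{theorem}\label{thm:exhaustive}
Under Assumption~\ref{as:disjoint}, $k^*\le n^{1+\log_2d}$.
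\end{theorem}
\begin{proof}
Call a set with at least two points \emph{irreducible} if it cannot be partitioned into between $2$ and $n$ nonempty parts whose spans pairwise meet only in $0$. Irreducible sets are pure, and they can be found without labels by exhaustive search.

Let $p=\log_2n\ge1$. We claim that a nonempty set $C$ with no irreducible subset has $|C|\le\rho^p$, where $\rho=\rk C$. This is clear for $|C|=1$. Otherwise $C$ has a partition as above. Its parts have ranks $\rho_1\ge\rho_2\ge\cdots$ with $\rho_1+\rho_2\le\rho$, so induction on $|C|$ gives
\[
|C|\le(\rho-\rho_2)^p+(n-1)\rho_2^p.
\]
The right side is convex in $\rho_2\in[0,\rho/2]$ and equals $\rho^p$ at both endpoints. This proves the claim.

Among any $\lfloor nd^p\rfloor+1$ points, some class has more than $d^p$ points, and so contains an irreducible subset. This gives a pair search of that size. Apply Lemma~\ref{lem:merge}, noting that $d^p=n^{\log_2d}$.
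\end{proof}

An efficient search cannot rely on the given angles, which may be arbitrarily small. We will instead keep changing coordinates. Normalization plays no role here, so we assume that the points are given by rational direction vectors. Running times for this method omit a factor polynomial in $D$ and the bit length.

We use the algorithmic Forster transform of Diakonikolas, Kane and Tzamos \cite{Diakonikolas}. \emph{Given $\xi\in(0,1)$ and a finite set $Y$ of nonzero rational vectors, one can find in polynomial time a subspace $\cV\ne\{0\}$ and an invertible linear map $\mat F$ of $\cV$ with the following properties. The set $E=Y\cap\cV$ has at least $|Y|\dim\cV/\rk Y$ points, and the unit vectors $\bar\y=\mat F\y/\|\mat F\y\|_2$ satisfy}
\begin{equation}\label{eq:forster}
\frac{1-\xi}{\dim\cV}\,\mat I_{\cV}\preceq\frac1{|E|}\sum_{\y\in E}\bar\y\bar\y^\top\preceq\frac{1+\xi}{\dim\cV}\,\mat I_{\cV}.
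\end{equation}
We call such a set $E$, together with its map, a \emph{piece}. Note that $\rk E=\dim\cV$.

The next lemma holds for arbitrary point sets. It extracts a subset on which no subspace of substantially lower dimension carries much mass.

\begin{lemma}\label{lem:stable}
For each $\alpha\in[1/2,1)$ there is a constant $c_\alpha$ with the following property. Let $H\ge4$ and $K_\alpha=\lceil\exp(c_\alpha\ln^3H)\rceil$. Given $K_\alpha$ nonzero rational vectors of rank at most $H$, one can find in time $\exp(O_\alpha(\ln^4H))$ a subset $C$ with $|C|\ge2H^3$ such that
\begin{enumerate}
\item[(i)] every proper subspace of $\spann C$ misses at least $|C|/(2H)$ points of $C$;
\item[(ii)] every $A\subseteq C$ with $|A|\ge|C|/(2H^2)$ has $\rk A>\alpha\rk C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define $\xi\in(0,1/2)$ by $(1+\xi)^4=1/\alpha$, and put
\begin{gather*}
L=\lceil H\ln K_\alpha\rceil+1,\qquad
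t=\Big\lceil\frac{\ln(2H^2)}{\ln(1+\xi)}\Big\rceil,\\
\Lambda=2H^2(HL/\xi)^t .
\end{gather*}
Each Forster transform removes at least a $1/H$ fraction of the remaining points. By repeating it, we can \emph{split} any subset of the input into at most $L$ pieces.

\emph{The algorithm.}
For a piece $E$, a point $\x\in E$ and $s\in[0,1]$, let
\[
E_{\x,s}=\{\y\in E:\langle\bar\x,\bar\y\rangle^2\ge s\}.
\]
There are at most $|E|^2$ such sets. The \emph{children} of $E$ are the pieces obtained by splitting them.

Start with $C$ equal to the largest piece of the input. List the descendants of $C$ down to depth $t$. If one of them, $E$, satisfies
\begin{equation}\label{eq:descent}
\rk E\le\frac{\rk C}{1+\xi}\qquad\text{and}\qquad|E|\ge\frac{|C|}\Lambda,
\end{equation}
replace $C$ by $E$ and repeat. Otherwise return $C$.

There are at most $\ln H/\ln(1+\xi)\le t$ replacements. The running time is therefore $K_\alpha^{O(t)}$, and the output has at least $K_\alpha/(L\Lambda^t)$ points. Since
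\[
\ln(2H^3L\Lambda^t)=O_\alpha\big(\ln^2H\,(\ln H+\ln\ln K_\alpha)\big),
\]
a large enough $c_\alpha$ ensures $|C|\ge2H^3$.

\emph{Property (i).}
Apply \eqref{eq:forster} to a unit vector orthogonal to the image of the given subspace under $\mat F$. It shows that the fraction of points outside the subspace is at least $(1-\xi)/\rk C\ge1/(2H)$.

\emph{Property (ii).}
Suppose that $|A|\ge|C|/(2H^2)$ and $\rk A\le\alpha\rk C$. Let $E\subseteq C$ be a piece with $A'=A\cap E\ne\emptyset$ and $\rho:=\rk E>\rk C/(1+\xi)$. Then $\rk A'\le\rho/(1+\xi)^3$. Put $p=|A'|/|E|$ and define the additive set function
\[
\Delta(Z)=|A\cap Z|-(1+\xi)p|Z|.
\]
For every $\x\in A'$, \eqref{eq:forster} gives
\[
\int_0^1|E_{\x,s}|\,ds=\sum_{\y\in E}\langle\bar\x,\bar\y\rangle^2\le\frac{(1+\xi)|E|}\rho.
\]
The positive semidefinite matrix $\sum_{\y\in A'}\bar\y\bar\y^\top$ has trace $|A'|$ and rank $\rk A'$. Hence
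\begin{align*}
\frac1{|A'|}\sum_{\x\in A'}\int_0^1|A\cap E_{\x,s}|\,ds
&=\frac1{|A'|}\Big\|\sum_{\y\in A'}\bar\y\bar\y^\top\Big\|_F^2\\
&\ge\frac{|A'|}{\rk A'}\ge\frac{(1+\xi)^3|A'|}\rho.
\end{align*}
By averaging, some $\x$ and $s$ satisfy
\[
\Delta(E_{\x,s})\ge\big((1+\xi)^3-(1+\xi)^2\big)\frac{|A'|}\rho\ge\frac{\xi|A'|}H.
\]
By additivity, some child $E'$ has $\Delta(E')\ge\xi|A'|/(HL)$. For this child,
\[
\frac{|A\cap E'|}{|E'|}>(1+\xi)p,\qquad|A\cap E'|\ge\frac{\xi}{HL}|A\cap E|.
\]
Start from $E=C$ and repeat this step while the rank exceeds $\rk C/(1+\xi)$. The proportion $p$ starts at $1/(2H^2)$ or more and cannot exceed one, so the process stops within $t$ steps. The piece at which it stops satisfies \eqref{eq:descent}. This contradicts the termination of the algorithm.
\end{proof}

\begin{theorem}\label{thm:disjoint}
Under Assumption~\ref{as:disjoint}, data given by rational direction vectors can be partitioned into $\exp(O(\ln^3 nd))$ pure groups in time $N\exp(O(\ln^4 nd))$.
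\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:stable}, with $\alpha=1/2$ and $H=nd$, to any $K_{1/2}$ data points. Call a class \emph{heavy} if it has at least $|C|/(2H^2)$ points in the output $C$. The other classes together have fewer than $|C|/(2H)$ points in $C$, so a heavy class exists.

By (ii), each heavy class spans more than half the dimensions of $\spann C$. Disjointness therefore allows only one heavy class, say $a$. By (i), its points in $C$ span all of $\spann C$. Thus $C\subseteq\cS_a$, and $C$ is pure. Returning two points of $C$ gives a pair search, and Lemma~\ref{lem:merge} applies.
\end{proof}

\subsection{Lower bounds for all selection methods}\label{sec:lower}

Call a point of $\cX$ \emph{ambiguous} if there are two labelings, each satisfying the assumption for some choice of subspaces, that differ at this point only.

\begin{lemma}\label{lem:ambiguous}
If some dataset has $M$ ambiguous points, then $k^*\ge M/3$.
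\end{lemma}
\begin{proof}
The selection does not depend on the labels. With budget $k$, some ambiguous point is therefore selected with probability at most $k/M$. Run the method on the two labelings of this point, with the same random choices. When the point is not selected the outputs coincide, so at most one is correct. The two success probabilities thus sum to at most $1+k/M$, and they must sum to at least $4/3$.
\end{proof}

\myparagraph{Trees of subspaces}
Take a rooted $b$-ary tree of depth $r\ge1$, where
\[
b=1+\lfloor(n-2)/r\rfloor\ge(n-1)/r.
\]
Give each node $v$ a subspace $\cV_v$ contained in that of its parent, of dimension at most $d$ unless $v$ is the root. At each leaf $w$ place two linearly independent unit vectors $\x_w,\x_w'\in\cV_w$. These vectors form the dataset.

Each leaf $w$ defines two labelings. For every node $v$ that is a sibling of a node on the path from the root to $w$, the points below $v$ form one class, with subspace $\cV_v$. The remaining points $\x_w,\x_w'$ form either one class or two singleton classes, with their spans as subspaces. There are at most $r(b-1)+2\le n$ classes, and they can be numbered so that the two labelings differ only at $\x_w$. The two partitions also differ, so the ambiguity is not a matter of naming. If all these labelings satisfy the assumption, then $k^*\ge b^r/3$.

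\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:disjoint}, $k^*\ge\frac13\big(\frac{n-1}r\big)^r$ with $r=\lfloor\log_2d\rfloor$.
\item[(b)] Under Assumption~\ref{as:margin}, with $\mu$ fixed and any $\epsilon\ge0$, we have $k^*\ge n^{(1-o(1))\ln d/\ln(1/\mu^2)}$ in the regime \eqref{eq:regime}.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Choose pairwise nonparallel vectors $\boldsymbol a_1,\dots,\boldsymbol a_b\in\RR^2$. To the node $v=(j_1,\dots,j_t)$ assign
\[
\cV_v=\boldsymbol a_{j_1}\otimes\cdots\otimes\boldsymbol a_{j_t}\otimes(\RR^2)^{\otimes(r+1-t)}.
\]
For $t\ge1$ its dimension is at most $2^r\le d$. Siblings have disjoint subspaces, and hence so do any two nodes of which neither is an ancestor of the other. All the labelings therefore satisfy Assumption~\ref{as:disjoint}.

(b) Put $\eta=1/\ln d$, $d_0=d$ and $d_t=\lfloor\mu^2d_{t-1}/(1+\eta)\rfloor$. Let $r$ be the last index with $d_r\ge\ln^4d\,\ln n$. In the regime \eqref{eq:regime},
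\[
r=(1-o(1))\frac{\ln d}{\ln(1/\mu^2)},\qquad b=n^{1-o(1)}.
\]
Give the root the space $\RR^d$. Give each node at depth $t$ a uniformly random $d_t$-dimensional subspace of its parent's space, making the choices independently. At each leaf choose an orthonormal pair.

We use the following bound \cite[Lemma~2.2]{Dasgupta}. The squared projection of a fixed unit vector in $\RR^{d_{t-1}}$ onto a random $d_t$-dimensional subspace exceeds $(1+\eta)d_t/d_{t-1}$ with probability at most
\[
\exp\big(-\tfrac{d_t}2(\eta-\ln(1+\eta))\big)\le\exp(-d_t\eta^2/12).
\]
Consider a data point $\x$ and a sibling $v$ of a node on its path. Given the space of the parent of $v$, the point $\x$ lies in that space and is independent of $\cV_v$. So its projection onto $\cV_v$ has norm above $\mu$ with probability at most $\exp(-\ln^2d\,\ln n/12)$. There are at most $2n^{r+1}=\exp(O_\mu(\ln d\,\ln n))$ such pairs $(\x,v)$. For large $d$, some tree therefore avoids all these events.

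In this tree, suppose that $\x$ is not below a node $u$. Then $\cV_u$ is contained in the space of a sibling of a node on the path of $\x$, so the projection of $\x$ onto $\cV_u$ has norm at most $\mu$. Together with $\x_w\perp\x_w'$, this shows that all the labelings satisfy Assumption~\ref{as:margin} without noise. Hence $k^*\ge b^r/3$.
\end{proof}

Some separation assumption is needed for a quasi-polynomial bound. To see this, take $b=2$ and $r=\min(n-2,d-1)\ge1$. At $w\in\{0,1\}^r$ place the normalizations of $(1,w,0)$ and $(1,w,1)$, and let $\cV_v$ be the span of the points below $v$. In the resulting labelings no point lies in the subspace of another class, yet $2^r/3$ exemplars are necessary.

\subsection{Effect of the noise level $\epsilon$}\label{sec:noise}

Theorem~\ref{thm:margin} allows noise of order $1/\sqrt d$. Slightly larger noise changes the answer, even for two classes. The example is a nearly orthogonal family, as used for $\ell_1$ spanners in \cite{Bhaskara23}.

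\begin{theorem}\label{thm:noise}
Under Assumption~\ref{as:margin} with $\epsilon\le\mu$, we have $k^*\ge\lfloor e^{d\epsilon^2/4}\rfloor/3$.
\end{theorem}
\begin{proof}
Draw $M=\lfloor e^{d\epsilon^2/4}\rfloor$ vectors uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, a given pair has inner product above $\epsilon$ in absolute value with probability at most $2e^{-d\epsilon^2/2}$. A union bound gives an outcome with no such pair.

One valid labeling puts all points in a single class with subspace $\RR^d$. For any point $\x$, another puts $\x$ in a second class with subspace $\spann\{\x\}$, and gives the first class the subspace $\x^\perp$. So all $M$ points are ambiguous, and Lemma~\ref{lem:ambiguous} applies.
\end{proof}

In particular, a bound $k^*\le n^{O(\ln d)}$ in the regime \eqref{eq:regime} forces $\epsilon=O(\sqrt{\ln n\ln d/d})$ for fixed $\mu$.

\section{The Application of Merging to Subspace Clustering and Classification}

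Section~\ref{sec:cluster} treats the case where no labels are available. Section~\ref{sec:classify} collects the bounds for the case where the exemplars are labeled.

\subsection{Exemplar based subspace clustering}\label{sec:cluster}

For noiseless data, a partition into $K$ pure groups gives the spanning and subspace-preserving conclusions that \cite{You20} obtained from independence. Choose a basis of each group, for instance by FFS. The resulting set of at most $dK$ exemplars spans every class. Every point is a linear combination of the exemplars of its own group, all of which belong to its class.

To obtain the segmentation itself, the groups within each class must be joined. We extend the merging of components by their spans \cite{WangWangSingh} to adversarial noise, using the self-representation cost
\[
f_\epsilon(\y,C)=\min_{\boldsymbol c}\ \epsilon\|\boldsymbol c\|_1+\Big\|\y-\sum_{\x\in C}c_{\x}\x\Big\|_2 .
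\]
Two groups are \emph{linked} if a point of one has cost below $\gamma$ with respect to the other. A class $a$ is in \emph{general position} if any $\dim\cS_a$ of its points span $\cS_a$.

\begin{theorem}\label{thm:link}
Under the hypotheses of Theorem~\ref{thm:margin}, start from the groups of Algorithm~\ref{alg:merge} and merge linked groups until none remain. The result is a pure partition. It is the true segmentation if every partition of a class into between $2$ and $K$ parts has two linked parts. For $\epsilon=0$, this holds if every nonempty class is in general position and has more than $(d-1)K$ points.
\end{theorem}
\begin{proof}
Suppose that $C$ lies in class $a$ and $\y$ does not. For every $\boldsymbol c$,
\[
\gamma\le\dist(\y,\cS_a)\le\Big\|\y-\sum_{\x\in C}c_{\x}\x\Big\|_2+\epsilon\|\boldsymbol c\|_1.
\]
So groups from different classes are never linked. At termination each class consists of at most $K$ pairwise unlinked groups, which proves the second claim. In the last case some part has at least $d$ points. It spans $\cS_a$, so every point of the class has cost zero with respect to it.
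\end{proof}

For noiseless data in general position, neither a margin nor disjointness is needed.

\begin{theorem}\label{thm:cluster}
Fix $\alpha\in[1/2,1)$, and let $K_\alpha=\exp(O_\alpha(\ln^3 nd))$ be as in Lemma~\ref{lem:stable} with $H=nd$. Suppose that the data is given by rational direction vectors and that
\begin{enumerate}
\item[(a)] every point lies in the subspace of its own class and in no other;
\item[(b)] every nonempty class is in general position and has at least $K_\alpha$ points;
\item[(c)] $\min(\dim\cS_a,\dim\cS_b)\le\alpha\dim(\cS_a+\cS_b)$ for all $a\ne b$.
\end{enumerate}
Then the segmentation can be computed exactly in time $\exp(O_\alpha(\ln^4 nd))+O(nN)$, up to a factor polynomial in $D$ and the bit length.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:stable} to any $K_\alpha$ points, and define heavy classes as in the proof of Theorem~\ref{thm:disjoint}. As before, one exists. A heavy class $a$ has at least $H\ge d$ points in $C$. By (b) it satisfies $\cS_a\subseteq\spann C$, and by (ii) it satisfies $\dim\cS_a>\alpha\rk C$. Two heavy classes would contradict (c), so there is exactly one. Property (i) then gives $\spann C=\cS_a$.

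By (a), the data points in $\spann C$ are exactly the points of class $a$. Remove them and repeat. There are at most $n$ rounds.
\end{proof}

For subspaces of equal dimension $d$, condition (c) permits pairwise intersections of dimension up to $(2-1/\alpha)d$.

\subsection{Exemplar selection for subspace classification}\label{sec:classify}

The upper and lower bounds now determine the exponent of the exemplar budget in both models.

\begin{theorem}\label{thm:main}
The following hold in the regime \eqref{eq:regime}.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:margin}, with $\mu$ fixed and $\epsilon\le\sqrt{1-\mu^2}/(3\sqrt d)$,
\[
k^*=n^{(1+o(1))\ln d/\ln(1/\mu^2)},
\]
and Algorithms~\ref{alg:merge} and~\ref{alg:pair} attain this exponent.
\item[(b)] Under Assumption~\ref{as:disjoint}, $k^*=n^{(1+o(1))\log_2d}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower}, and the upper bound in (b) from Theorem~\ref{thm:exhaustive}.

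For the upper bound in (a), fix $\delta>0$ and take
\[
m=1+\big\lceil(1+\delta)\ln n/\ln(1/\mu^2)\big\rceil .
\]
Then $n\mu^{2m-2}\le n^{-\delta}$ and $K\le16nd^m$. Consequently $m^2/g=O_{\mu,\delta}(\ln^6n\,\ln^4d)$, which is both $n^{o(1)}$ and $d^{o(1)}$. Both conditions in \eqref{eq:cond} therefore hold eventually. Theorem~\ref{thm:margin} and Lemma~\ref{lem:merge} give
\[
\ln k^*\le\ln K\le(1+\delta+o(1))\frac{\ln n\,\ln d}{\ln(1/\mu^2)}.
\]
Letting $\delta$ tend to zero slowly completes the proof.
\end{proof}

The superpolynomial growth comes from choosing all exemplars before seeing any label. For noiseless data in either model, an adaptive learner needs at most $nd$ labels. It queries a point only when the point is outside the span of the labeled points of each class, and every query raises the dimension of one such span.

\section{Conclusion}

We studied exemplar selection for arbitrary, imbalanced data in dependent subspaces. Under a fixed margin or under pairwise disjointness, the number of exemplars needed for classification is quasi-polynomial, and we found its exponent in the regime \eqref{eq:regime}. Under a margin, a spectral algorithm attains this exponent with nearly optimal noise tolerance. For disjoint subspaces our quasi-polynomial-time algorithm uses $\exp(O(\ln^3 nd))$ exemplars. Whether the optimal number can be reached in quasi-polynomial time remains open.

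\begin{thebibliography}{99}
\bibitem{You20} C. You, C. Li, D. P. Robinson, and R. Vidal, ``Self-representation based unsupervised exemplar selection in a union of subspaces,'' arXiv:2006.04246, 2020.
\bibitem{Elhamifar12} E. Elhamifar, G. Sapiro, and R. Vidal, ``See all by looking at a few: Sparse modeling for finding representative objects,'' in \emph{CVPR}, 2012.
\bibitem{Bhaskara23} A. Bhaskara, S. Mahabadi, and A. Vakilian, ``Tight bounds for volumetric spanners and applications,'' arXiv:2310.00175, 2023.
\bibitem{Blum} A. Blum, S. Har-Peled, and B. Raichel, ``Sparse approximation via generating point sets,'' in \emph{SODA}, 2016.
\bibitem{Tukan} M. Tukan, X. Wu, S. Zhou, V. Braverman, and D. Feldman, ``New coresets for projective clustering and applications,'' in \emph{AISTATS}, 2022.
\bibitem{Elhamifar13} E. Elhamifar and R. Vidal, ``Sparse subspace clustering: Algorithm, theory, and applications,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~35, 2013.
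\bibitem{Soltanolkotabi} M. Soltanolkotabi and E. J. Cand\`es, ``A geometric analysis of subspace clustering with outliers,'' \emph{Ann. Statist.}, vol.~40, 2012.
\bibitem{WangXu} Y.-X. Wang and H. Xu, ``Noisy sparse subspace clustering,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.
\bibitem{Heckel} R. Heckel and H. B\"olcskei, ``Robust subspace clustering via thresholding,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
\bibitem{Vidal} R. Vidal, Y. Ma, and S. Sastry, ``Generalized principal component analysis (GPCA),'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~27, 2005.
\bibitem{Bhaskara19} A. Bhaskara, A. Chen, A. Perreault, and A. Vijayaraghavan, ``Smoothed analysis in unsupervised learning via decoupling,'' in \emph{FOCS}, 2019.
\bibitem{Chandra} P. Chandra, A. Garg, N. Kayal, K. Mittal, and T. Sinha, ``Learning arithmetic formulas in the presence of noise: A general framework and applications to unsupervised learning,'' in \emph{ITCS}, 2024.
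\bibitem{Hardt} M. Hardt and A. Moitra, ``Algorithms and hardness for robust subspace recovery,'' in \emph{COLT}, 2013.
\bibitem{Bakshi} A. Bakshi and P. K. Kothari, ``List-decodable subspace recovery: Dimension independent error in polynomial time,'' in \emph{SODA}, 2021.
\bibitem{Raghavendra} P. Raghavendra and M. Yau, ``List decodable subspace recovery,'' in \emph{COLT}, 2020.
\bibitem{Hausladen} P. Hausladen and W. K. Wootters, ``A `pretty good' measurement for distinguishing quantum states,'' \emph{J. Mod. Opt.}, vol.~41, 1994.
\bibitem{Barnum} H. Barnum and E. Knill, ``Reversing quantum dynamics with near-optimal quantum and classical fidelity,'' \emph{J. Math. Phys.}, vol.~43, 2002.
\bibitem{Harrow} A. W. Harrow and A. Winter, ``How many copies are needed for state discrimination?'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{Kannan} R. Kannan, S. Vempala, and A. Vetta, ``On clusterings: Good, bad and spectral,'' \emph{J. ACM}, vol.~51, 2004.
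\bibitem{Forster} J. Forster, ``A linear lower bound on the unbounded error probabilistic communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol.~65, 2002.
\bibitem{Diakonikolas} I. Diakonikolas, D. M. Kane, and C. Tzamos, ``Forster decomposition and learning halfspaces with noise,'' in \emph{NeurIPS}, 2021.
\bibitem{Barak} B. Barak, P. K. Kothari, and D. Steurer, ``Quantum entanglement, sum of squares, and the log rank conjecture,'' in \emph{STOC}, 2017.
\bibitem{Sinclair} A. Sinclair and M. Jerrum, ``Approximate counting, uniform generation and rapidly mixing Markov chains,'' \emph{Inf. Comput.}, vol.~82, 1989.
\bibitem{Dasgupta} S. Dasgupta and A. Gupta, ``An elementary proof of a theorem of Johnson and Lindenstrauss,'' \emph{Random Struct. Algorithms}, vol.~22, 2003.
\bibitem{WangWangSingh} Y. Wang, Y.-X. Wang, and A. Singh, ``Graph connectivity in noisy sparse subspace clustering,'' arXiv:1504.01046, 2015.
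\end{thebibliography}

\end{document}
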